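# BACKWARD STABILITY OF RICHARDSON'S METHOD AT THE CHEBYSHEV RATE

Claude

*Autonomous unpublished manuscript*

PARAMETERS are constructed for which the explicit two-level iteration for the linear least-squares problem, performed in a single working precision, is backward stable and has the Chebyshev rate of convergence up to a factor arbitrarily close to one. It is assumed that $\varepsilon K\log K$ is sufficiently small, where $\varepsilon$ is the rounding level and $K$ bounds the condition number of the matrix itself, not that of the normal equations. The backward error is $O(\varepsilon\sqrt{\log K})$. In the normwise model of rounding used here, no choice of parameters improves this order.

Richardson's method with Chebyshev parameters carries only one vector from step to step and has the best rate available to a polynomial iteration [2]. Its behaviour under rounding depends on the order of the parameters. Lebedev and Finogenov [3] found a stable order when their number $n$ is a power of two. Nikolaev and Samarskii [1] gave an order for every $n$, stated stability estimates for $n=2^p$, and tested the method on a fourth-order difference equation. Agarwal, Goel and Zhang [4] estimated all the partial products for $n=2^p$.

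These results bound the response to errors of a prescribed absolute size. Floating-point arithmetic raises two further questions. First, its errors are proportional to the iterates, and a long step magnifies the iterates, so the errors feed back on themselves. Second, one wants the guarantee given by direct methods: the computed vector should solve exactly a problem whose data are perturbed at the rounding level. This is backward stability. We shall see that neither the ordering of [1] nor the method with a constant step has this property in the normwise model.

Woźniakowski [5] showed that the three-term Chebyshev method is not backward stable in general. The usual remedy is iterative refinement [6]. The Lanczos process retains its rate given logarithmically many digits [7, 8], and the attainable accuracy of its least-squares versions is studied in [9]. The recent proofs of backward stability by Epperly, Meier and Nakatsukasa [10] and by Epperly, Greenbaum and Nakatsukasa [11] use refinement together with a preconditioner that makes the condition number bounded. The decrease of the backward error in exact arithmetic is studied in [12, 13].

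Here we show that the choice of parameters alone is enough. No second stored vector, preconditioner, refinement or extra precision is used. The result holds almost up to numerical singularity, where the normal equations have condition number close to $\varepsilon^{-2}$ and a long step magnifies a rounding error far beyond the size of the solution. To control this, every long step is enclosed between two shorter copies of the whole construction.

Section 1 states the theorems, and Section 2 defines the parameters. The propagation of errors is estimated in Section 3, and backward stability is deduced in Section 4. Section 5 contains the lower bounds.

## 1. The problem and the results

**1.** Let $G$ be a real matrix with $d$ columns and $\|G\|\le1$. All norms are Euclidean or spectral, and $E$ is the identity. Put $A=G^*G$, and let $x$ minimize $\|Gx-b\|$. We consider the scheme

$$y_k=y_{k-1}-\tau_kG^*(Gy_{k-1}-b),\qquad k=1,\dots,n. \tag{1.1}$$

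This is the explicit scheme of [1] for the equation $Ax=G^*b$, with $A$ applied in factored form. Except in Theorem 2, we assume that

$$\xi E\le A\le E,\qquad \xi=K^{-2},\quad K\ge2. \tag{1.2}$$

Among polynomials of degree at most $n$ equal to 1 at the origin, the least possible maximum modulus on $[\xi,1]$ is

$$q_n=\frac{2\rho^n}{1+\rho^{2n}},\qquad \rho=\frac{K-1}{K+1}\le e^{-2/K}. \tag{1.3}$$

It is attained by the Chebyshev polynomial. So in exact arithmetic about $\frac12K\ln(1/\eta)$ steps reduce the error by a factor $\eta$.

**2.** We model the computation by the relations

$$\begin{aligned}
p_k&=Gy_{k-1}-b+e_k, & \|e_k\|&\le\varepsilon(\|y_{k-1}\|+\|b\|),\\
y_k&=y_{k-1}-\tau_k(G^*p_k+e_k')+w_k, & \|e_k'\|&\le\varepsilon\|p_k\|,\quad \|w_k\|\le\varepsilon\|y_k\|.
\end{aligned} \tag{1.4}$$

The errors are otherwise arbitrary. Suppose that $G$ has at most $k_0$ non-zero entries in each row and column, that the unit roundoff $\mathbf u$ satisfies $(k_0+3)\mathbf u\le\frac12$, and that there is no overflow or underflow. Then the standard estimates [14, Chapter 3] give (1.4) with $\varepsilon=2(k_0+3)\mathbf u\max(1,\|\,|G|\,\|)$. This includes the rounding of the $\tau_k$ themselves.

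*Definition.* The backward error $\beta(y)$ is the infimum of the numbers $\beta$ for which $y$ minimizes $\|(G+\Delta G)y-(b+\Delta b)\|$ with some $\|\Delta G\|\le\beta$ and $\|\Delta b\|\le\beta\|b\|$.

If $G$ is scaled so that $\|G\|\ge\frac12$, this is the usual relative backward error to within a factor 2.

**3.** In Theorems 1 and 3 we put $J=\min(d,\,1+\log_2K)$.

### Theorem 1

*Let $0<\theta\le1$. There are constants $c_\theta,C_\theta>0$ with the following property. For $K\ge2$ and $0<\eta<1$ there is a sequence of*

$$n\le(1+\theta)\frac K2\ln\frac1\eta+\frac{168K}{\theta}$$

*positive parameters, depending only on $\theta,K,\eta$, such that (1.2), (1.4) and $\varepsilon KJ\le c_\theta$ imply*

$$\|y_n-x\|\le\eta\|y_0-x\|+C_\theta\,\varepsilon K\big(\|x\|+K\|Gx-b\|\big). \tag{1.5}$$

*If also $\eta\le\varepsilon K$ and $\|y_0-x\|\le\|x\|$ (for example, $y_0=0$), then*

$$\beta(y_n)\le C_\theta\,\varepsilon\sqrt J. \tag{1.6}$$

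The last term of (1.5) has the form of the perturbation bound for the least-squares problem itself [14, Chapter 20]. Since $J\le d$, the constant in (1.6) is bounded in terms of the dimension alone, as backward stability customarily requires. There is no restriction on the residual $Gx-b$.

The operator of the model problem in [1] is the square of a second difference operator, so that $K$ is of order $h^{-2}$ for mesh size $h$. For a right side given as $G^*b$, Theorem 1 permits $h^2$ of order $\varepsilon\log(1/\varepsilon)$. The condition number of $A$ reaches $1/\varepsilon$ already when $h^4$ is of order $\varepsilon$.

The next theorem needs no assumption on conditioning or rank.

### Theorem 2

*There is an absolute constant $c_0>0$ with the following property. For every integer $s\ge0$ there is a sequence of $n\le26\cdot2^s$ positive parameters, depending only on $s$, such that for all $b$ and all $G$ with $\|G\|\le1$, the relations (1.4) with $y_0=0$ and $\varepsilon(s+1)2^s\le c_0$ imply*

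$$\beta(y_n)\le17\cdot2^{-s}.$$

Thus the backward error is $O(1/n)$ down to the level $O(\varepsilon\log(1/\varepsilon))$. This does not conflict with the lower bound for deterministic methods in [13], where the perturbed system must be consistent.

When $A$ is given directly, as in [1], the parameters of Theorem 1 can still be used.

### Theorem 3

*Let $A=A^*$ satisfy (1.2), let $Ax=f$, and let*

$$y_k=y_{k-1}-\tau_k(Ay_{k-1}-f+e_k)+w_k,\qquad \|e_k\|\le\varepsilon(\|y_{k-1}\|+\|f\|),\quad\|w_k\|\le\varepsilon\|y_k\|,$$

*with the parameters of Theorem 1 for some $\eta\le\varepsilon K^2$. There are constants $c'_\theta,C'_\theta>0$ such that, if $\varepsilon K^2J\le c'_\theta$ and $\|y_0-x\|\le\|x\|$, then*

$$\|Ay_n-f\|\le C'_\theta\,\varepsilon\sqrt J\,\|y_n\|.$$

The last theorem shows what cannot be improved within the model.

### Theorem 4

*Let $K\ge2$, and let the real parameters satisfy $|\prod_k(1-\tau_k\xi)|\le\frac12$. In each of the following cases there are a diagonal matrix $G$ of order $d$ satisfying (1.2), a vector $b$, and errors satisfying (1.4), for which the iteration started at $y_0=x$ ends with*

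$$\beta(y_n)\ge\min\{1/(2K),\ \varepsilon\Gamma/4\}.$$

*(a) The parameters are arbitrary, $d$ is any positive integer not exceeding $1+\log_2K$, and $\Gamma=\frac3{16}\sqrt d$.*

*(b) All $\tau_k$ lie in $(0,\bar\tau]$, where $1\le\bar\tau\le K^2/(24\ln K)$. Here $d=2$ and $\Gamma=K/(48\sqrt{\bar\tau})$.*

*(c) The parameters are the Chebyshev parameters for $[\xi,1]$ in the order of [1], with $n=2^p\ge K$. Here $d=2$ and $\Gamma=K/5$.*

By (a), the order of (1.6) is exact. By (b), long steps are necessary for backward stability, although they are usually regarded as the source of instability. Part (c) explains a feature of Table 2 in [1], where the sum $I_3$ for the *highest* eigenfunction lies between $0.68K$ and $0.85K$.

*Note.* The constants in Theorems 1–3 have not been optimized, and the proofs give very unfavourable values. We report no experiments and do not treat the implicit scheme. Theorem 4 concerns errors permitted by (1.4), not a particular rounding rule.

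## 2. Construction of the sequence of parameters

**1.** We call a finite sequence of parameters a *word* and write concatenation as a product. A word $W$ has length $|W|$ and polynomial $W(\lambda)=\prod_{\tau\in W}(1-\tau\lambda)$. For integer $i$ put

$$\Lambda_i=1+4^i\lambda .$$

The same symbol will denote the operator $E+4^iA$. We have $2^{i+1}\sqrt\lambda\le\Lambda_i$, and $\Lambda_j\le\Lambda_i\le4^{i-j}\Lambda_j$ for $j\le i$.

For $0\le\gamma<1$ and $0<\varphi\le\pi/2$ define

$$M_0^\gamma(\varphi)=\Big(\frac1{\gamma+(1-\gamma)\sin^2\varphi}\Big),\qquad M_i^\gamma(\varphi)=M_{i-1}^\gamma\Big(\frac\pi2-\frac\varphi2\Big)\,M_{i-1}^\gamma\Big(\frac\varphi2\Big). \tag{2.1}$$

All these parameters are at least 1. For $\lambda\in[\gamma,1]$ write $\mu=(\lambda-\gamma)/(1-\gamma)=\sin^2t$, so that $0\le\mu\le\lambda$. Induction with the double-angle formula shows that the polynomial of $M_i^\gamma(\varphi)$ is

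$$\kappa\Big(1-\frac{\sin^2(2^it)}{\sin^2\varphi}\Big), \tag{2.2}$$

where $\kappa\in(0,1]$ does not depend on $\lambda$, and $\kappa=1$ if $\gamma=0$.

In particular, $M_i^\xi(\pi/4)$ consists of the $2^i$ Chebyshev parameters for $[\xi,1]$, in the reverse of the order of [1, 3]. The reversed order was considered in [4], and Lemma 1 is a form of the estimates in [3, 4] that is local in $\lambda$.

For an integer $l\ge1$ let $2^{v(l)}$ be the largest power of two dividing $l$, and let $I_l=\{l-2^{v(l)}+1,\dots,l\}$.

### Lemma 1

*Let $M_i^\gamma(\varphi)=(\tau_1,\dots,\tau_{2^i})$ with $\pi/4\le\varphi\le\pi/2$. For $\lambda\in[\gamma,1]$ and $1\le l\le2^i$:*

*(i) $\tau_l\le2\cdot4^{v(l)}$;*

*(ii) the product of the factors $1-\tau_k\lambda$ over $k\in I_l$ has modulus at most 1;*

*(iii) their product over any final segment of $I_l$ has modulus at most $\Lambda_{v(l)}^3$.*

*Proof.* The recursion (2.1) defines a binary tree. Call a node good if its angle is at least $\pi/4$. The root and all first children are good, so $I_l$ is a good node of height $v(l)$. Now (ii) follows from (2.2).

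The last descendant of height $h'$ of a good node of height $h$ is obtained by halving the angle $h-h'$ times. By concavity of the sine, its angle $\varphi'$ satisfies $\sin^2\varphi'\ge4^{h'-h}/2$. Taking $h'=0$ gives (i).

We prove (iii) for every good node of height $h$, by induction on $h$, with the $\Lambda$'s evaluated at $\mu$. This suffices because $\mu\le\lambda$. A proper non-empty final segment consists of the last descendant of some height $h'<h$, preceded by a final segment of its sibling, which is good. Put $u=4^{h-h'}\min(1,4^{h'}\mu)$. By (2.2), the polynomial of the descendant has modulus at most $\max(1,2u-1)$. Also

$$\frac{\Lambda_h}{\Lambda_{h'}}=1+(4^{h-h'}-1)\frac{4^{h'}\mu}{1+4^{h'}\mu}\ge1+\frac38u,$$

and $(1+\frac38u)^3\ge1+\frac98u+\frac{27}{64}u^2\ge\max(1,2u-1)$. The segment is therefore bounded by $\Lambda_{h'}^3(\Lambda_h/\Lambda_{h'})^3$. ∎

Every interval $\{1,\dots,k\}$ is a disjoint union of intervals $I_l$ with distinct $v(l)$. Hence every initial segment of the word in Lemma 1 has a polynomial of modulus at most 1.

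The word $M_i^0(\pi/2)$ has polynomial $\cos^2(2^it)$, where $\lambda=\sin^2t$. The product of these polynomials is a Fejér kernel; such words also occur in [15]. We need the estimate

$$\prod_{j=0}^i\cos^2(2^jt)=\frac{\sin^2(2^{i+1}t)}{4^{i+1}\sin^2t}\le\Lambda_i^{-1}. \tag{2.3}$$

It follows from $4/\sin^22\alpha\ge1/\sin^2\alpha+1$ with $\alpha=2^it$, together with $\sin^2(2^it)\le4^i\lambda$.

**2.** Fix an integer $g\ge11$, to be chosen later. We define *smoothers* $V_r$ and *blocks* by simultaneous recursion. The shape of $V_r$, and the smoothing before and after a step, are suggested by multigrid cycles.

For $r<0$ the word $V_r$ is empty. Given a word $(\tau_1,\dots,\tau_{2^i})$ as in Lemma 1, put

$$m(v)=v-g-\Big\lceil\frac{i-v}{20}\Big\rceil,\qquad U_k=V_{m(v(k))}\,(\tau_k)\,V_{m(v(k))}.$$

The corresponding block of level $i$ is

$$V_{i-g}\,U_1U_2\cdots U_{2^i}. \tag{2.4}$$

Let $D_i$ be the block obtained from $M_i^0(\pi/2)$, and $D_i^\xi$ the block obtained from $M_i^\xi(\pi/4)$. For $r\ge0$ put

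$$V_r=D_0D_1\cdots D_{r-1}\;(D_r)^6(D_{r-1})^6\cdots(D_0)^6 . \tag{2.5}$$

The first $r$ blocks in (2.5) are called *ascending* and the others *descending*. A block of level $i$ uses only smoothers of index at most $i-g$, so the recursion is well defined.

The sequence of Theorem 2 is $V_s$. The sequence of Theorems 1 and 3 is $(D_s^\xi)^LV_s$, with $s$ and $L$ specified in Section 4.

### Lemma 2

*(i) $|V_r|\le26\cdot2^r$, and a block of level $i$ has length at most $(1+1560\cdot2^{-g})2^i$.*

*(ii) On $[0,1]$ we have $0\le D_i(\lambda)\le\cos^2(2^it)$, and $0\le V_r(\lambda)\le\Lambda_r^{-6}$ for $r\ge0$. For every integer $m$ we have $V_m\le2\Lambda_m^{-1}$ and $V_m\le64\Lambda_m^{-6}$.*

*(iii) Every initial segment of $D_i$ or $V_r$ has a polynomial of modulus at most 1 on $[0,1]$.*

*Proof.* We use induction on the level. At most $2^{i-v}$ indices $k\le2^i$ have $v(k)=v$. So the sum of $2^m$ over all the smoothers $V_m$ displayed in (2.4) is at most

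$$2^{i-g}\Big(1+2\sum_{j\ge0}2^{-j/20}\Big)\le60\cdot2^{i-g}.$$

This gives the length of a block. That length is at most $2^{i+1}$, so $|V_r|\le2(1+12)2^r$.

Part (ii) follows from (2.3), and from $\Lambda_m\le2$ when $m<0$. An initial segment of a block consists of an initial segment of the word in Lemma 1, some complete smoothers, and an initial segment of one smoother. This gives (iii). ∎

## 3. Propagation of the rounding errors

**1.** Fix the highest level $s\ge0$. Let $P_\nu$ be the spectral projector of $A$ for the interval $(4^{-\nu-1},4^{-\nu}]$ when $0\le\nu<s$, and for $[0,4^{-s}]$ when $\nu=s$. From now on $J$ may be any upper bound for the number of non-zero $P_\nu$. We may take $J=s+1$ always, and $J=\min(d,1+\log_2K)$ under (1.2).

For $\nu<s$ we have $\|\Lambda_i^{-1}P_\nu\|\le(1+4^{i-\nu-1})^{-1}$, and for $\nu=s$ the norm is at most 1. Summing geometric series, and then squaring, gives for every $\nu$

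$$\sum_{i=0}^s2^{i-\nu}\|\Lambda_i^{-1}P_\nu\|\le8,\qquad\sum_{i=0}^s4^{i-\nu}\|\Lambda_i^{-2}P_\nu\|\le64. \tag{3.1}$$

Introduce the norms

$$[z]=\max_\nu2^{-\nu}\|P_\nu z\|,\qquad |z|_m=\sum_{i=0}^m2^{i-m}\|\Lambda_i^{-1}z\|\quad(0\le m\le s).$$

Neither is increased by a function of $A$ of modulus at most 1. From the definitions and (3.1),

$$\|A^{1/2}z\|\le\sqrt J\,[z],\qquad\|Az\|\le2[z],\qquad[z]\le2^{-m}\|\Lambda_mz\|\quad(m\le s), \tag{3.2}$$

$$|z|_m\le2\|z\|,\qquad|Az|_m\le8J2^{-m}[z],\qquad|A^{1/2}z|_m\le8J2^{-m}\|z\|. \tag{3.3}$$

Below, $C$ denotes absolute constants, which in particular do not depend on $g$. The symbol $\bar C$ denotes constants depending only on $g$. We assume throughout that

$$\varepsilon J2^s\le c, \tag{3.4}$$

where $c=c(g)\le\frac12$ is so small that each of the finitely many products $\bar Cc$ that arise is as small as required.

**2.** Let $X,R\ge0$. A *run* of a word is a sequence of states in which the step with parameter $\tau$ takes the state $z$ to

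$$(E-\tau A)z+\psi'+A^{1/2}\psi'',\qquad\|\psi'\|\le4\varepsilon(a+\tau\sigma),\quad\|\psi''\|\le\varepsilon\tau a, \tag{3.5}$$

where

$$a=X+\|z\|,\qquad\sigma=R+\|A^{1/2}z\|+\varepsilon a .$$

The computation (1.4) produces runs. Let $\bar y_k$ be any exact trajectory of (1.1) with

$$\|\bar y_k\|+\|b\|\le X,\qquad\|G\bar y_k-b\|\le R\quad\text{for all }k, \tag{3.6}$$

and put $z_k=y_k-\bar y_k$. Then $\|e_k\|\le\varepsilon a$ and $\|p_k\|\le\sigma$. Also $\|y_k\|\le2\|y_{k-1}\|+3\tau_k\|p_k\|$, because $\varepsilon\le\frac12$. So (3.5) holds with $\psi'=w_k-\tau_ke_k'$ and $A^{1/2}\psi''=-\tau_kG^*e_k$. The polar decomposition of $G$ supplies such a $\psi''$ with $\|\psi''\|\le\tau_k\|e_k\|$.

The *error* of a word $W$ in a run with input $z$ is its output minus $W(A)z$. For (1.4) this is the computed output minus the exact output from the same input, so it does not depend on the choice of $\bar y_k$. If a word is cut into pieces, its error is the sum of the errors of the pieces, each multiplied by the polynomial of what follows it.

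Put $N_r(z)=X+2^rR+|z|_r$. The main estimate is the following.

### Lemma 3

*There is an absolute constant $g_0$ such that, for $g\ge g_0$ and $0\le r\le s$, the error $\delta$ in any run of $V_r$ with input $z$ satisfies*

$$\|\delta\|\le4^g\varepsilon2^rN_r(z),\qquad[\delta]\le4^g\varepsilon N_r(z). \tag{3.7}$$

We prove it together with a statement about blocks.

### Lemma 4

*Let $0\le i\le s$, and suppose that (3.7) holds for $0\le r\le i-g$. Consider a run of $D_i$, or of $D_i^\xi$ under (1.2), with input $z$. Put $\mathcal N=X+2^iR+\|z\|$. Then its error $\delta$ satisfies*

$$\|\Lambda_i^{-4}\delta\|\le C2^g\varepsilon2^i\mathcal N,\qquad\|\delta\|\le\bar C\varepsilon2^i\mathcal N. \tag{3.8}$$

It is essential that the first constant is $C2^g$ with $C$ absolute. This is what prevents the constant $4^g$ in (3.7) from growing with the depth of the recursion.

*Proof of Lemma 4.* Put $\omega_v=2^{(i-v)/20}$. Then

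$$2^{-g-1}2^v\omega_v^{-1}\le2^{m(v)}\le2^{-g}2^v\omega_v^{-1}.$$

We prove two assertions about $U_k$ by induction on $k$. In them $v=v(k)$ and $m=m(v)$.

(A) If $m\ge0$, both smoothers in $U_k$ receive an input with $N_m\le3\mathcal N$.

(B) Just before the step $\tau_k$ we have $a\le2\mathcal N$ and $\sigma\le2^{g+2}2^{-(i+v)/2}\mathcal N$.

Empty smoothers make no error, so nothing is needed about them.

*Step 1: the errors of one word $U_k$.* Assertion (A) and (3.7) show that the error of each smoother in $U_k$ satisfies

$$\|\cdot\|\le3\cdot2^g\varepsilon2^v\omega_v^{-1}\mathcal N,\qquad[\,\cdot\,]\le3\cdot4^g\varepsilon\mathcal N. \tag{3.9}$$

Assertion (B) and Lemma 1(i) show that the errors in the step $\tau_k$ satisfy

$$\|\psi'\|\le C2^g\varepsilon(1+2^v\omega_v^{-1})\mathcal N,\qquad\|\psi''\|\le4\varepsilon4^v\mathcal N. \tag{3.10}$$

The initial smoother $V_{i-g}$, if non-empty, receives an input with $N_{i-g}\le2\mathcal N$. Its error $\delta_0$ therefore satisfies (3.9) with $v=i$.

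*Step 2: the error of a dyadic interval.* Suppose that (A) and (B) hold for all $k\in I_l$, and put $h=v(l)$. Let $\delta_l$ be the error of the word $\prod_{k\in I_l}U_k$.

At most $2^{h-v}$ indices in $I_l$ have $v(k)=v$, and $\sum_{v\le i}\omega_v^{-1}\le C$. So the norms of the smoother errors and of the vectors $\psi'$ have sum at most $C2^g\varepsilon2^h\mathcal N$. The norms of the vectors $\psi''$ have sum at most $8\varepsilon4^h\mathcal N$.

In $\delta_l$, each of these errors is multiplied by some complete smoothers and by the product over a final segment of $I_l$. By Lemmas 1(iii) and 2(ii), the multiplier has modulus at most $\Lambda_h^3$. Since $\sqrt\lambda\le2^{-h}\Lambda_h$, we obtain

$$\|\Lambda_h^{-4}\delta_l\|\le C2^g\varepsilon2^h\mathcal N. \tag{3.11}$$

The word ends with the smoother $V_m$, where $m=m(h)$. Hence $\delta_l=V_m(A)\delta'+\delta''$, where $\delta''$ is the error of that smoother. The vector $\delta'$ satisfies (3.11) by the same argument. By Lemma 2(ii),

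$$\Lambda_mV_m\Lambda_h^4\le64\cdot4^{4(h-m)}\le\bar C\omega_h^8 .$$

So $\|\Lambda_mV_m(A)\delta'\|\le\bar C\varepsilon\omega_h^82^h\mathcal N$. With (3.2) and (3.9) this gives

$$\|\delta_l\|\le\bar C\varepsilon\,\omega_h^8\,2^h\mathcal N,\qquad[\delta_l]\le\bar C\varepsilon\,\omega_h^9\,\mathcal N. \tag{3.12}$$

These bounds also hold for $\delta_0$, with $h=i$.

*Step 3: the inductive step.* Suppose that (A) and (B) hold for all indices less than $k$, and put $v=v(k)$, $m=m(v)$. Split $\{1,\dots,k-1\}$ into intervals $I_l$ of distinct heights $h<i$. Adjoin the index $l=0$, with $h=i$. By Lemma 1(ii), the input of $U_k$ is

$$T(A)z+\sum_lT_l(A)\delta_l,$$

where $|T|\le1$ and $|T_l|\le1$ on the spectrum of $A$, and $T$ contains the factor $V_{i-g}$.

The numbers $\omega_h^82^h$ increase geometrically with $h$, and the numbers $\omega_h^9$ decrease geometrically. By (3.12) the sum above has norm at most $\bar C\varepsilon2^i\mathcal N\le\mathcal N/2$. This proves (A) for the first smoother.

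After that smoother the state is $V_m(A)T(A)z+\zeta$, where $\zeta$ consists of the terms $V_m(A)T_l(A)\delta_l$ and the error of the smoother. We claim that

$$\|\zeta\|\le\bar C\varepsilon2^i\mathcal N,\qquad[\zeta]\le\bar C\varepsilon\,\omega_v^9\,\mathcal N. \tag{3.13}$$

The first bound follows from the above and (3.9). For the second, the terms with $h\ge v$ are covered by the second estimate in (3.12), and the error of the smoother by (3.9). For the terms with $h<v$, (3.2) and $V_m\le2\Lambda_m^{-1}$ give

$$\sum_{h<v}[V_m(A)T_l(A)\delta_l]\le2^{1-m}\sum_{h<v}\|\delta_l\|\le\bar C\varepsilon\,2^{v-m}\omega_v^8\mathcal N\le\bar C\varepsilon\,\omega_v^9\mathcal N .$$

It follows from (3.13) that $a\le2\mathcal N$. To estimate $\sigma$, note that $R\le2^{-i}\mathcal N$ and $\varepsilon a\le2^{-i}\mathcal N$. The factor $V_{i-g}$ in $T$ gives

$$\|A^{1/2}V_m(A)T(A)z\|\le2^{g-i}\mathcal N .$$

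Finally, since $\omega_v^{10}=2^{(i-v)/2}$,

$$\|A^{1/2}\zeta\|\le\sqrt J\,[\zeta]\le\bar C\varepsilon J2^i\cdot2^{-(i+v)/2}\mathcal N\le2^{-(i+v)/2}\mathcal N .$$

This proves (B), and hence (3.10) for the index $k$.

After the step $\tau_k$ the state is the sum of two vectors. The first is $(E-\tau_kA)V_m(A)T(A)z$. Its norm is at most $\|z\|$, because its polynomial is a product of smoothers and an initial segment of the word in Lemma 1. The second is

$$\zeta'=\zeta-\tau_kA\zeta+\psi'+A^{1/2}\psi''. \tag{3.14}$$

If $m\ge0$, then (3.3), (3.10) and (3.13) give

$$|\zeta'|_m\le2\|\zeta\|+2\|\psi'\|+8J2^{-m}\big(\tau_k[\zeta]+\|\psi''\|\big)\le\bar C\varepsilon\big(2^i+J2^v\omega_v^{10}\big)\mathcal N\le\bar C\varepsilon J2^i\mathcal N\le\mathcal N .$$

This proves (A) for the second smoother and completes the induction.

The error of the whole block is $\delta_{2^i}$ plus a contraction applied to $\delta_0$. So (3.8) follows from (3.9), (3.11) and (3.12) with $h=i$. ∎

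*Proof of Lemma 3.* We use induction on $r$. The hypothesis of Lemma 4 then holds for all $i\le r$; it is vacuous when $r<g$.

Number the blocks in (2.5) consecutively. Let block $j$ have level $i_j$ and error $\delta^{(j)}$, and let $\mathcal N_j$ be its value of $\mathcal N$. Write $N=N_r(z)$.

By (2.3), the polynomial of the blocks before block $j$ is at most $4\Lambda_{i_j}^{-1}$ if block $j$ is ascending, and at most $4\Lambda_r^{-1}$ if it is descending. So, as long as the accumulated error has norm at most $N$,

$$\mathcal N_j\le2N+4\|\Lambda_{i_j}^{-1}z\|\ \ \text{(ascending)},\qquad\mathcal N_j\le6N\ \ \text{(descending)}. \tag{3.15}$$

By the definition of $|z|_r$, the sum of $2^{i_j}\mathcal N_j$ over the ascending blocks is then at most $6\cdot2^rN$. Over all blocks it is at most $78\cdot2^rN$. The polynomials of the blocks lie in $[0,1]$, so by (3.8) the accumulated error is at most $\bar C\varepsilon2^rN\le N$. Induction on $j$ now proves (3.15) for every block.

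Again by (2.3), the polynomial of what follows block $j$ is at most $\Lambda_r^{-6}$ for an ascending block, and at most $4^6\Lambda_{i_j}^{-6}$ for a descending one. Let $\mathcal B_i$ be the set of descending blocks of level $i$, with all the ascending blocks added to $\mathcal B_r$. Then

$$\delta=\sum_{i=0}^r\Lambda_i^{-2}\phi_i,\qquad\|\phi_i\|\le4^6\sum_{j\in\mathcal B_i}\|\Lambda_{i_j}^{-4}\delta^{(j)}\|. \tag{3.16}$$

The first estimate in (3.8) gives $\|\phi_i\|\le C2^g\varepsilon2^iN$. Summing, and using (3.1) for the second bound, we obtain

$$\|\delta\|\le C2^g\varepsilon2^rN,\qquad[\delta]\le C2^g\varepsilon N .$$

Choose $g_0\ge11$ with $2^{g_0}\ge C$. Then (3.7) follows. ∎

From now on $g\ge g_0$, so that Lemma 4 holds without its hypothesis on the smoothers.

*Note.* The same argument bounds the intermediate states, which was the second concern of [1]. We claim that all states in a run of $V_r$ have norm at most $\|z\|+\hat C\varepsilon4^rN_r(z)$, with $\hat C=\hat C(g)$.

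In a block, (3.2), (3.10), (3.13) and (3.14) bound the states outside the smoothers by $\|z\|+\bar C\varepsilon4^i\mathcal N$. By induction and (A), a state inside a smoother exceeds this by at most $3\hat C\varepsilon4^{i-g}\mathcal N$. In $V_r$ we have $4^{i_j}\mathcal N_j\le6\cdot4^rN$. So the induction requires only $\bar C+18\cdot4^{-g}\hat C\le\hat C$, which holds for $\hat C=2\bar C$.

## 4. Backward stability of the method

**1.** We first give a criterion for a small backward error. It combines the perturbations of Rigal–Gaches and of Stewart; see [14, Chapters 7 and 20].

### Lemma 5

*Let $\hat r=Gy-b$ and $Y=\|y\|+\|b\|$. If $G^*\hat r=G^*p+q$ with $\|p\|\le\alpha Y$ and $\|q\|\le\alpha\|\hat r\|$, then $\beta(y)\le4\alpha$.*

*Proof.* We may suppose that $Y>0$. Define $G_1z=Gz-(z,y)p/(Y\|y\|)$, with $G_1=G$ if $y=0$, and put $b_1=b+\|b\|p/Y$. This perturbation has size at most $\alpha$, and $G_1y-b_1=\hat r-p=:\tilde r$.

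If $\|\hat r\|\le2\alpha Y$, use $\hat r$ in place of $p$ in this construction. The perturbed system is then solved exactly by $y$, and $\beta(y)\le2\alpha$.

Otherwise $\|\tilde r\|\ge\|\hat r\|/2>0$. Since $G^*\tilde r=q$, we have $\|G_1^*\tilde r\|\le3\alpha\|\tilde r\|$. Let $\Pi$ be the orthogonal projector onto $\tilde r$, and put $G_2=(E-\Pi)G_1$. Then $\|G_2-G_1\|\le3\alpha$. The vector $G_2y-b_1$ is a multiple of $\tilde r$, and $G_2^*\tilde r=0$. So $y$ satisfies the normal equations for $G_2$ and $b_1$. ∎

**2.** The criterion involves the norms of the final iterate and of its residual. We must therefore express the errors of the last steps in terms of these.

We use Markov's inequality [17]: if $T$ has degree at most $n$ and $|T|\le1$ on $[0,1]$, then $|T'|\le2n^2$ there. If also $T(0)=1$, it follows that

$$|1-T(\lambda)|\le2\min(1,n^2\lambda)\le2n\sqrt\lambda\qquad(0\le\lambda\le1). \tag{4.1}$$

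### Lemma 6

*Let $V_s$ be executed with arbitrary errors from the input $y$. Let $\hat y$ be the computed output and $y^\circ$ the exact one. Suppose that $\|y-y^\circ\|\le\mathcal M$, and that each block of level $i$ in (2.5) has an error of norm at most $2^{i-s}\mathcal M$. Then the input $y'$ of any descending block of level $i$ satisfies*

$$\|y'-\hat y\|\le\bar C2^{i-s}\mathcal M .$$

*Proof.* Write $V_s=WT$, where the word $T$ begins with the block in question. Then $y'-\hat y$ is the sum of three parts.

The first part is $(E-T(A))W(A)(y-x)$. We have $W\le4\Lambda_s^{-1}$ by (2.3), and $0\le1-T\le C4^i\lambda$ by (4.1). Also

$$1-V_s\ge1-\Lambda_s^{-1}=4^s\lambda/\Lambda_s . \tag{4.2}$$

Hence $(1-T)W\le C4^{i-s}(1-V_s)$. Since $y-y^\circ=(E-V_s(A))(y-x)$, the first part has norm at most $C4^{i-s}\mathcal M$.

The second part comes from the errors of the blocks in $T$. Its norm is at most $12\cdot2^{i-s}\mathcal M$.

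The third part is $E-T(A)$ applied to the error of $W$. Group the blocks of $W$ into the sets $\mathcal B_{i'}$ of (3.16), where $i'\ge i$. The errors in $\mathcal B_{i'}$ have total norm at most $7\cdot2^{i'-s}\mathcal M$. This is sufficient for $i'\le i+1$. If $i'\ge i+2$, these errors pass through a block $D_{i'-1}$ within $W$, and so acquire the factor $V_{i'-1-g}$. Since $(1-T)V_{i'-1-g}\le\bar C4^{i-i'}$, their contribution is at most $\bar C4^{i-i'}2^{i'-s}\mathcal M$. Summing over $i'$ completes the proof. ∎

Put

$$S_i(y)=\|y\|+\|b\|+2^i\|Gy-b\| .$$

Consider the exact trajectory of $D_i$ or $V_i$ from an arbitrary vector $\bar y$. If $T$ is the polynomial of its first $k$ steps, then

$$G\bar y_k-b=T(GG^*)(G\bar y-b),\qquad\bar y_k-\bar y=Q(A)G^*(G\bar y-b),\quad Q(\lambda)=\frac{T(\lambda)-1}{\lambda}.$$

By Lemma 2 and (4.1), condition (3.6) holds for this trajectory with $R=\|G\bar y-b\|$ and with an $X$ such that

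$$X+2^iR\le53\,S_i(\bar y). \tag{4.3}$$

### Lemma 7

*Let $V_s$ be executed according to (1.4), with $y,\hat y,y^\circ$ as in Lemma 6. Put $\mathcal M=S_s(y^\circ)$ and suppose that $\|y-y^\circ\|\le\mathcal M$. Then $\mathcal M\le2S_s(\hat y)$ and*

$$\hat y-y^\circ=\sum_{i=0}^s\Lambda_i^{-2}\phi_i,\qquad\|\phi_i\|\le\bar C\varepsilon2^iS_i(\hat y). \tag{4.4}$$

*Proof.* Compare the computation with the exact trajectory starting at $y^\circ$. By (4.3) we have $N_s\le C\mathcal M$. Lemma 3 and (3.2) give

$$\|\hat y-y^\circ\|+2^s\|G(\hat y-y^\circ)\|\le\bar C\varepsilon J2^s\mathcal M\le\mathcal M/2,$$

so $\mathcal M\le2S_s(\hat y)$.

By (3.15), every block has $\mathcal N_j\le C\mathcal M$. So a block of level $i$ has error at most $\bar C\varepsilon2^i\mathcal M\le2^{i-s}\mathcal M$. In particular, the errors of the ascending blocks have total norm at most $\bar C\varepsilon2^sS_s(\hat y)$.

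For a descending block of level $i$, Lemma 6 gives

$$\|y'-\hat y\|\le\bar C2^{i-s}S_s(\hat y)\le\bar CS_i(\hat y).$$

Apply Lemma 4 to this block once more, now comparing it with the exact trajectory of $D_i$ starting at $\hat y$. By (4.3) we have $\mathcal N\le\bar CS_i(\hat y)$. So the error of the block is at most $\bar C\varepsilon2^iS_i(\hat y)$. Substituting these bounds in (3.16) proves (4.4). ∎

Let $Y$ and $\hat r$ refer to $\hat y$. In a sum of the form (4.4), split each $\phi_i$ into parts of norm at most $\bar C\varepsilon2^iY$ and $\bar C\varepsilon4^i\|\hat r\|$. Apply (3.1) in each of the at most $J$ non-zero spectral subspaces. The sum then equals $\delta'+\delta''$, where

$$\|G\delta'\|\le\bar C\varepsilon\sqrt J\,Y,\qquad\|A\delta''\|\le\bar C\varepsilon\sqrt J\,\|\hat r\|. \tag{4.5}$$

**3.** *Proof of Theorem 2.* Take $g=g_0$, $J=s+1$ and the word $V_s$. Since $y=0$, Lemma 7 applies, with $\hat y=y_n$. If $\|\hat r\|\le2^{-s}Y$, use Lemma 5 with $p=\hat r$ and $q=0$.

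Otherwise $S_s(y_n)\le2^{s+1}\|\hat r\|$. We have $y^\circ=(E-V_s(A))x$. By (4.2), $\lambda V_s\le\lambda/\Lambda_s\le4^{-s}(1-V_s)$. Therefore

$$\|A(y^\circ-x)\|\le4^{-s}\|y^\circ\|\le2\cdot4^{-s}S_s(y_n)\le4\cdot2^{-s}\|\hat r\| .$$

Now $G^*\hat r=A(y_n-x)=G^*(G\delta')+A\delta''+A(y^\circ-x)$. Lemma 5 and (4.5) give

$$\beta(y_n)\le16\cdot2^{-s}+\bar C\varepsilon\sqrt J\le17\cdot2^{-s}. \qquad∎$$

*Proof of Theorem 1.* Choose $g\ge g_0$ with $1560\cdot2^{-g}\le\theta/3$. Choose $s$ so that $\ell=2^s/K$ lies in $[3/\theta,6/\theta)$. All constants may now depend on $\theta$, and (3.4) holds if $c_\theta$ is small enough. Use the word $(D_s^\xi)^LV_s$ with

$$L=\Big\lceil\frac{\ln(1/\eta)}{2\ell(1-\theta/3)}\Big\rceil .$$

Since $(1+\theta/3)/(1-\theta/3)\le1+\theta$, Lemma 2 bounds its length by $(1+\theta)\frac K2\ln(1/\eta)+28\cdot2^s$. This is the bound in the theorem.

Compare the computation with the constant trajectory $x$. Thus $R=\|Gx-b\|$ and $X=\|x\|+\|b\|\le2\|x\|+R$. By (1.3), the polynomial of $D_s^\xi$ has modulus at most $2e^{-2\ell}$ on $[\xi,1]$. By Lemma 4, this block takes an input $z$ to an output of norm at most

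$$(2e^{-2\ell}+\bar C\varepsilon2^s)\|z\|+\bar C\varepsilon K(\|x\|+KR).$$

For small $c_\theta$, the coefficient of $\|z\|$ is at most $3e^{-2\ell}\le e^{-2\ell(1-\theta/3)}\le e^{-4}$. So the input $y$ of the final word $V_s$ satisfies

$$\|y-x\|\le\eta\|y_0-x\|+\bar C\varepsilon K(\|x\|+KR). \tag{4.6}$$

On $[\xi,1]$ we have $V_s\le2^{-6}$. Lemma 3 now gives (1.5).

Under the additional hypotheses, (4.6) becomes $\|y-x\|\le\bar C\varepsilon K(\|x\|+KR)$. Put $\mathcal M=S_s(y^\circ)$. Since $\|y^\circ-x\|\le\|y-x\|$ and $R\le\|Gy^\circ-b\|$, we have $\|x\|+KR\le\mathcal M+\|y-x\|$. Hence

$$\|y-y^\circ\|\le\|y-x\|\le\bar C\varepsilon2^s\mathcal M\le\mathcal M,$$

and Lemma 7 applies.

Moreover $y^\circ-x=V_s(A)(y-x)=\Lambda_s^{-2}\phi$, where $\|\phi\|\le\|y-x\|\le\bar C\varepsilon2^sS_s(y_n)$. So $y_n-x$ itself has the form (4.4). Since $G^*\hat r=A(y_n-x)$, estimate (1.6) follows from (4.5) and Lemma 5. ∎

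*Proof of Theorem 3.* Since $\tau_k\ge1$ and $\|f\|\le\|x\|$, the error in one step has norm at most $6\varepsilon\tau_k(\|y_{k-1}\|+\|x\|)$. Take any exact trajectory with $\|\bar y_k\|\le3\|x\|$, and use $\|z\|\le K\|A^{1/2}z\|$. Then $z_k=y_k-\bar y_k$ is a run with $\varepsilon$ replaced by $\varepsilon'=2\varepsilon K$, and with

$$X=0,\qquad R=4\|x\|/K .$$

Condition (3.4) holds for $\varepsilon'$ if $c'_\theta$ is small enough.

First compare with the constant trajectory $x$. As in the preceding proof, both the input $y$ of the final word and $y_n$ lie within $\bar C\varepsilon K^2\|x\|\le\|x\|/2$ of $x$. A block of level $i$ in the final word has error at most $\bar C\varepsilon'2^i\|x\|\le2^{i-s}\|x\|$. So Lemma 6 applies with $\mathcal M=\|x\|$. It gives $\|y'-y_n\|\le\bar C2^iR$ for each descending block of level $i$.

Now compare this block with the exact trajectory from $y_n$, which stays within $\|x\|/2$ of $x$. By Lemma 4 its error is at most $\bar C\varepsilon'4^iR\le\bar C\varepsilon4^i\|x\|$. The ascending errors and the vector $y-x$ have total norm at most $\bar C\varepsilon4^s\|x\|$. By (3.16),

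$$y_n-x=\sum_{i=0}^s\Lambda_i^{-2}\phi_i,\qquad\|\phi_i\|\le\bar C\varepsilon4^i\|x\| .$$

The second estimate in (3.1) gives $\|A(y_n-x)\|\le\bar C\varepsilon\sqrt J\,\|x\|$, and $\|x\|\le2\|y_n\|$. ∎

## 5. Lower bounds for the backward error

**1.** We prove Theorem 4. In all the examples $G$ is diagonal with first entry 1, and $b=x=y_0$ is the first coordinate vector. Put $z=y_n-x$ and, as in [1], $T_{n,k}(\lambda)=\prod_{j>k}(1-\tau_j\lambda)$.

Suppose that a perturbation of size $\beta<1/(2K)$ makes $y_n$ a least-squares solution. The perturbed matrix is non-singular, so $y_n$ solves the perturbed system exactly. Hence

$$\|Gz\|\le\beta(\|y_n\|+1)\le\beta(2+K\|Gz\|),$$

and so $\|Gz\|\le4\beta$. It therefore suffices to find errors for which $\|Gz\|\ge\varepsilon\Gamma$.

*Case (a).* The argument is related to the path-length examples for gradient descent in [16]. Let $G=\operatorname{diag}(1,2^{-1},\dots,2^{1-d})$, and let $u$ be the unit vector with equal positive coordinates. Use only the errors $e_k$. Give $e_k$ norm $\varepsilon$ and the direction of $-\tau_kAT_{n,k}(A)u$, taking $e_k=0$ if this vector vanishes. Then

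$$(Gz,u)=\varepsilon\sum_{k=1}^n|\tau_k|\,\|AT_{n,k}(A)u\| .$$

Put $t_k=\sum_{j>k}|\tau_j|$. If $t_k\lambda<1$, then $T_{n,k}(\lambda)\ge1-t_k\lambda$. The hypothesis of the theorem therefore forces $t_0\ge K^2/2\ge4^{d-1}/2$.

For $0\le t<t_0$ let $k(t)$ be the index with $t_k\le t<t_{k-1}$. The sum above equals $\int_0^{t_0}\|AT_{n,k(t)}(A)u\|\,dt$. Let $0\le\nu<d$ and $4^{\nu-1}/2<t<4^\nu/2$. Then $T_{n,k(t)}(4^{-\nu})\ge\frac12$, so the integrand is at least $4^{-\nu}/(2\sqrt d)$. Each of these $d$ intervals contributes at least $3/(16\sqrt d)$, which proves (a).

**2.** For the other two cases let $G=\operatorname{diag}(1,\sqrt\lambda)$ with $\xi\le\lambda\le1$. Use only the errors $w_k$, with first coordinate zero and second coordinate $\varepsilon\operatorname{sign}T_{n,k}(\lambda)$. They are admissible, because the first coordinate of $y_k$ remains equal to 1. Writing $Q_m=T_{n,n-m}$, we obtain

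$$\|Gz\|=\varepsilon\sqrt\lambda\sum_{m=0}^{n-1}|Q_m(\lambda)| . \tag{5.1}$$

*Case (b).* Let $\varepsilon\Gamma_0$ be the maximum of (5.1) over $\lambda\in[\xi,1]$. We may assume that $\Gamma_0\le K$, since otherwise there is nothing to prove.

As $\bar\tau\le K^2/4$, the numbers $Q_m(\xi)$ are positive and decreasing. Let $m$ be the last index with $Q_m(\xi)>\frac12$. Then $m<n$, and (5.1) at $\lambda=\xi$ gives $m\le2\Gamma_0K$. Since $Q_{m+1}(\xi)\le\frac12$, the last $m$ parameters have sum at least $K^2/2-\bar\tau\ge K^2/4$.

We have $|Q_m|\le\Gamma_0K\le K^2$ on $[\xi,1]$, and $|Q_m|\le1$ on $[0,\xi]$. By the extremal property of Chebyshev polynomials [17], a polynomial of degree $m$ bounded by 1 on $[0,1]$ has modulus at most $e^{2m\sqrt t}$ at the point $-t<0$. Also $1+t\ge2^t$ for $0\le t\le1$. Hence

$$2^{K^2/(4\bar\tau)}\le Q_m(-1/\bar\tau)\le K^2\exp\big(4\Gamma_0K/\sqrt{\bar\tau}\big).$$

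Take logarithms, and use $\frac14\ln2\ge\frac16$ and $2\ln K\le K^2/(12\bar\tau)$. This gives $\Gamma_0\ge K/(48\sqrt{\bar\tau})$.

*Case (c).* The order of [1] is the reverse of $M_p^\xi(\pi/4)$. So for even $m$, the polynomial $Q_m$ is a product of polynomials of good nodes of height at least 1. By (2.2), each of these attains its maximum modulus on $[\xi,1]$ at $\lambda=1$. Therefore $|Q_m(1)|\ge q_m\ge\rho^m$. Taking $\lambda=1$ in (5.1), and using $n\ge K$, we obtain

$$\frac{\|Gz\|}{\varepsilon}\ge\frac{1-\rho^n}{1-\rho^2}\ge\frac{(1-e^{-2})K}{4}\ge\frac K5 .$$

This completes the proof of Theorem 4. ∎

## REFERENCES

1. NIKOLAEV, E. S. and SAMARSKII, A. A. Selection of the iterative parameters in Richardson's method. *Zh. vychisl. Mat. mat. Fiz.*, 12, 4, 960–973, 1972.
2. YOUNG, D. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.*, 32, 4, 243–255, 1954.
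3. LEBEDEV, V. I. and FINOGENOV, S. A. The order of selection of the iterative parameters in the Chebyshev cyclic iterative method. *Zh. vychisl. Mat. mat. Fiz.*, 11, 2, 425–438, 1971.
4. AGARWAL, N., GOEL, S. and ZHANG, C. Acceleration via fractal learning rate schedules. arXiv:2103.01338, 2021.
5. WOŹNIAKOWSKI, H. Numerical stability of the Chebyshev method for the solution of large linear systems. *Numer. Math.*, 28, 191–209, 1977.
6. JANKOWSKI, M. and WOŹNIAKOWSKI, H. Iterative refinement implies numerical stability. *BIT*, 17, 303–311, 1977.
7. GREENBAUM, A. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.*, 113, 7–63, 1989.
8. MUSCO, C., MUSCO, C. and SIDFORD, A. Stability of the Lanczos method for matrix function approximation. *Proc. 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018.
9. BJÖRCK, Å., ELFVING, T. and STRAKOŠ, Z. Stability of conjugate gradient and Lanczos methods for linear least squares problems. *SIAM J. Matrix Anal. Appl.*, 19, 720–736, 1998.
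10. EPPERLY, E. N., MEIER, M. and NAKATSUKASA, Y. Fast randomized least-squares solvers can be just as accurate and stable as classical direct solvers. arXiv:2406.03468, 2024.
11. EPPERLY, E. N., GREENBAUM, A. and NAKATSUKASA, Y. Stable algorithms for general linear systems by preconditioning the normal equations. arXiv:2502.17767, 2025.
12. DEREZIŃSKI, M., NAKATSUKASA, Y. and REBROVA, E. Towards universal convergence of backward error in linear system solvers. arXiv:2604.16075, 2026.
13. DEREZIŃSKI, M., MAHONEY, M. W., MEYER, R. A. and MUSCO, C. From smoothed analysis to backward error: the power of adaptive perturbations. arXiv:2611.18545, 2026.
14. HIGHAM, N. J. *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, Philadelphia, 2002.
15. Stepsize-based acceleration of gradient descent with unknown smoothness constants. Preprint, arXiv:2612.49304.
16. GUPTA, C., BALAKRISHNAN, S. and RAMDAS, A. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, 22, 2021.
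17. RIVLIN, T. J. *Chebyshev Polynomials*, 2nd ed. Wiley, New York, 1990.
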